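# An integral test for the rate of stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Robbins–Monro procedures in $\mathbb R^d$ driven by a locally square integrable martingale, under the one-sided contraction condition of Melnikov and Valkeila. Their theorem gives a rate of convergence when the rescaled noise has finite total variance. We remove this restriction and prove an integral test for almost sure upper bounds, under a summability condition on the compensator of the jumps. The resulting criterion is necessary and sufficient for a bound to hold throughout the class of procedures defined by our conditions. For additive Brownian noise the exponent in the test is the effective rank of the covariance, that is, its trace divided by its largest eigenvalue. This exponent is attained by a nonlinear regression function, and it can exceed the exponent of the linear procedure.

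**keywords:** stochastic approximation, upper functions, stochastic Lyapunov method, effective rank

**AMS-classification:** 62L20, 60F15, 60H30

## 1 Introduction

**1.** Let $R:\mathbb R^d\to\mathbb R^d$ have a root, which we place at the origin. When $R$ is observed with errors, the root is sought by the procedure

$$\theta_t=\theta_0-\int_0^t R(\theta_{s-})\gamma_s\,da_s-\int_0^t\gamma_s\,dm_s. \tag{1.1}$$

Here $a$ is a predictable increasing process, $\gamma\ge0$ is a predictable gain and $m$ is a locally square integrable martingale. A *Lyapunov control* is a predictable process $k$ for which

$$k_t|x|^2+\gamma_t^2\Delta a_t|R(x)|^2\le 2\gamma_t\,(x,R(x)). \tag{1.2}$$

Write $\mathcal E_t=\mathcal E_t(-k\cdot a)$ for its stochastic exponent.

The main theorem of Melnikov and Valkeila [16, Theorem 2.2] concerns $d=1$. It assumes (1.2) after a finite stopping time, $0<\mathcal E_t\to0$, and

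**M** $\quad\int_0^\infty \mathcal E_s^{-1}\gamma_s^2\,d\langle m\rangle_s<\infty.$

The conclusion is that $|\theta_t|^2\le C(\omega)\mathcal E_t$. For errors of constant variance and gains $\alpha n^{-r}$, condition **M** can hold only if $r>1/2$, and even then it loses part of the rate.

In Section 2 we dispense with **M**. Let $Q_t$ be the integral in **M** taken up to time $t$. In $\mathbb R^d$, let the increments of $Q$ bound those of this matrix integral in norm, and let those of $\delta Q$ bound them in trace. If $Q_\infty=\infty$, we prove under (1.2) and a condition on the jumps that

$$|\theta_t|^2<\mathcal E_tQ_t\,\varphi^2(Q_t)\quad\text{for all large }t$$

for every nondecreasing $\varphi\ge1$ such that

$$I_\delta(\varphi):=\int_1^\infty\varphi(u)^\delta e^{-\varphi(u)^2/2}\,\frac{du}{u}<\infty. \tag{1.3}$$

The gain and the clock may be random, and $R$ need not be smooth.

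In Section 3 we show that neither (1.3) nor the summability required of the jumps can be weakened within this class. We also obtain the following consequence for the classical algorithm. Take gains $\alpha/n$ with $2\alpha\beta>1$, and i.i.d. centred errors with covariance $\Sigma\ne0$ and a moment of order greater than two. Then the bound

$$|\theta_n|^2\le\frac{\alpha^2\|\Sigma\|}{(2\alpha\beta-1)n}\,\big(2\log\log n+c\log\log\log n\big)$$

holds eventually for every Lipschitz $R$ with $(x,R(x))\ge\beta|x|^2$ if $c>2+\operatorname{tr}\Sigma/\|\Sigma\|$. It fails for some such $R$ if $c<2+\operatorname{tr}\Sigma/\|\Sigma\|$.

The two appendices contain the computations with our Lyapunov functions.

**2.** Lazrieva, Sharia and Toronjadze [15] extended the semimartingale model to state-dependent noise and obtained rates with an arbitrarily small loss in the exponent. Laws of the iterated logarithm were proved by Gaposhkin and Krasulina [7], Pelletier [17], and Koval and Schwabe [12]. They rest on linearizing $R$ at the root. So does Kersting's approximation by sums [11], through which classical integral tests can be transferred to smooth scalar problems.

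Without linearization, the closest results are the time-uniform bounds of order $n^{-1}\log\log n$ in [2, 4, 19]; see also [3]. These are non-asymptotic, assume bounded noise or exponential moments, and do not give an integral test.

Integral tests are classical for sums [5], martingales [10], Bessel processes [22] and vector Brownian motion [14]. In the last case the exponent is the multiplicity of the largest eigenvalue of the covariance. The new points here are a test for the nonlinear procedure under (1.2), and the fact that its exact exponent is the effective rank.

Several of our tools are borrowed. The rescaling by $\mathcal E$ comes from [16], and the use of exponential supermartingales for curved boundaries from Robbins and Siegmund [21]. Our Bessel function interpolates between the hyperbolic cosine of Pinelis [20] and the spherical average of Altschuler and Talwar [1]. The truncation follows Fuk and Nagaev [6], and the jump condition is modelled on Wittmann's [23]. The lower bound in discrete time combines a barrier argument in the manner of Petrowsky [18] with the vector field of Krasulina's eigenvector algorithm [13].

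## 2 Rate of convergence of the algorithm

### 2.1 The integral test

**1.** We work on a stochastic basis satisfying the usual conditions, with the terminology of [9]. Let $\theta$ be an adapted cadlag solution of (1.1), with $\gamma\cdot m$ locally square integrable. Let $k$ be predictable, of either sign, with $|k|\cdot a$ finite and $k\Delta a<1$. Then

$$\mathcal E_t=e^{-(k\cdot a)_t}\prod_{s\le t}(1-k_s\Delta a_s)e^{k_s\Delta a_s}>0 .$$

Put

$$X_t=\mathcal E_t^{-1/2}\theta_t,\qquad N_t=-\int_0^t\mathcal E_s^{-1/2}\gamma_s\,dm_s .$$

Denote by $\langle N\rangle$ the predictable covariation matrix of $N$, and by $\nu$ the compensator of its jump measure. Our first two conditions are the following.

**R** For all sufficiently large $t$, inequality (1.2) holds at the point $x=\theta_{t-}$.

**Q** There are a constant $\delta\ge1$ and a finite predictable increasing process $Q$, with $Q_0=0$, such that $d\langle N\rangle_t=S_t\,dQ_t$, where $0\le S_t\le I$ and $\operatorname{tr}S_t\le\delta$.

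Condition **Q** can always be met by taking $Q=\operatorname{tr}\langle N\rangle$ and $\delta=1$. When $d>1$, a smaller $Q$ with a larger $\delta$ may give a better bound.

Fix a nondecreasing function $\varphi:[1,\infty)\to[1,\infty)$ and a number $p\ge2$. Put

$$g(u)=\sqrt u\,\varphi(u),\qquad \varphi_j=\varphi(2^j),\qquad g_j=g(2^j),\qquad \chi(v)=v\wedge v^p .$$

With $\mathcal I_0=[0,2)$ and $\mathcal I_j=[2^j,2^{j+1})$ for $j\ge1$, define

$$\Lambda_j=\int_0^\infty\!\!\int 1_{\{Q_s\in\mathcal I_j\}}\,\chi(|y|/g_j)\,\nu(ds,dy).$$

Since $\chi(v)\le v^2$, we always have

$$\Lambda_j\le2\delta\varphi_j^{-2}. \tag{2.1}$$

The third condition refers to a nonrandom sequence $\ell_j\ge0$.

**J** $\quad\Lambda_j=O(\ell_j)$ as $j\to\infty$, where the implied constant may depend on $\omega$.

**Theorem 2.1** *Assume* **Q** *and*

$$I_\delta(\varphi)+\sum_j\ell_j<\infty. \tag{2.2}$$

*Then, almost surely on the event where* **R** *and* **J** *hold:*

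*(i) if $Q_\infty<\infty$, then $|\theta_t|^2/\mathcal E_t$ has a finite limit;*

*(ii) if $Q_\infty=\infty$, then $|\theta_t|^2<\mathcal E_tQ_t\varphi^2(Q_t)$ for all sufficiently large $t$.*

*In both cases $|\theta_t|^2\le C(\omega)\,\mathcal E_t\,g^2(Q_t\vee1)$ for all $t$, so $\theta_t\to0$ whenever the right side tends to zero.*

**Remark 2.1** Condition **M** says that $Q_\infty<\infty$ for $Q=\operatorname{tr}\langle N\rangle$. Then $\Lambda_j=0$ for large $j$, so **J** holds. Thus part (i) contains [16, Theorem 2.2].

**Remark 2.2** For continuous noise one can take $\ell_j=0$. If $Q$ and $\nu$ are nonrandom, one can take $\ell_j=\Lambda_j$. By (2.1), the choice $\ell_j=\varphi_j^{-2}$ is admissible for every noise. Hence $\varphi^2(u)=\log u\,(\log\log u)^{1+\epsilon}$, for large $u$, needs no assumption on the jumps.

**2. Proof** Call a semimartingale $X=X_0+D+N$ *inward* if $N$ is a locally square integrable martingale, $D$ is predictable with finite variation, and

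$$(X_-,dD^c)\le0,\qquad |X_-+\Delta D|\le|X_-| .$$

Here $D^c$ is the continuous part of $D$. Put $\tilde X=X_-+\Delta D$. For smooth $V$, Itô's formula can be written as

$$\begin{aligned}dV(X)={}&(\nabla V(X_-),dD^c)+\big[V(\tilde X)-V(X_-)\big]+(\nabla V(\tilde X),dN)\\&+\tfrac12\operatorname{tr}\big(\nabla^2V(\tilde X)\,d\langle N^c\rangle\big)+\big[V(\tilde X+\Delta N)-V(\tilde X)-(\nabla V(\tilde X),\Delta N)\big].\end{aligned}\tag{2.3}$$

To pass from $\nabla V(X_-)$ to $\nabla V(\tilde X)$ we used the identity $[A,N]=\Delta A\cdot N$, valid for predictable $A$ of finite variation [9, I.4.49]. If $X$ is inward and $V$ increases with $|x|$, the first two terms of (2.3) are nonpositive.

The theorem rests on the following maximal inequality.

**Lemma 2.1** *Let $X=X_0+D+N$ be inward, and let $N$ satisfy* **Q**, *with $Q_0\ge0$ allowed. Let $q>0$, $x\ge1$ and $\ell>0$. Put*

$$\Lambda(t)=\int_0^t\!\int\chi\big(|y|/(x\sqrt q)\big)\,\nu(ds,dy).$$

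*Let $\mathcal A$ be the event that $|X_0|\le\sqrt q/x$ and that, for some $t$,*

$$Q_t\le2q,\qquad\Lambda(t)\le\ell,\qquad|X_t|\ge x\sqrt{Q_t\vee q}. \tag{2.4}$$

*Then $P(\mathcal A)\le C\,(x^\delta e^{-x^2/2}+\ell)$, where $C$ depends only on $p$ and $\delta$.*

**Proof** By scaling we may take $q=1$. We may also assume that $h:=\log(1/\ell)\ge1/4$, since otherwise the bound is trivial. Below, $c$ and $C$ are positive constants depending only on $p$ and $\delta$. Put

$$\kappa=\frac1{16(1+2\delta)},\qquad b=\frac{\kappa x}2,\qquad\tau=\inf\{t:|\Delta N_t|>b\}.$$

The set $\{\Lambda\le\ell\}$ is predictable, and $\chi(|y|/x)\ge(\kappa/2)^p$ for $|y|>b$. Therefore

$$P(\tau<\infty,\ \Lambda(\tau)\le\ell)\le E\iint1_{\{\Lambda(s)\le\ell,\ |y|>b\}}\,\nu(ds,dy)\le C\ell. \tag{2.5}$$

It remains to treat times $t<\tau$ in (2.4).

For $\lambda>0$, let $V(z)=\Phi(\lambda|z|)$ be the function of Lemma A.1, and let $\psi(v)=e^v-1-v-v^2/2$. Consider $W=V(X)1_{[0,\tau)}$. Up to time $\tau$ it obeys (2.3), with the last bracket replaced by

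$$V(\tilde X+y)1_{\{|y|\le b\}}-V(\tilde X)-(\nabla V(\tilde X),y),\qquad y=\Delta N .$$

By Lemma A.1 this expression is bounded in absolute value by a constant multiple of $V(\tilde X)|y|^2$, so it can be compensated. By the same lemma it is at most

$$\tfrac12(y,\nabla^2V(\tilde X)y)+V(\tilde X)\big[\psi(\lambda|y|)1_{\{|y|\le b\}}+\lambda|y|1_{\{|y|>b\}}\big].$$

After compensation, the second-order terms add up to $\frac12\operatorname{tr}(S\nabla^2V(\tilde X))\,dQ\le\frac12\lambda^2V(\tilde X)\,dQ$. Since $V(\tilde X)\le V(X_-)$, the predictable drift of $W$ is at most $W_-\,d\Xi$, where

$$\Xi_t=\tfrac12\lambda^2(Q_t-Q_0)+\Pi_t,\qquad\Pi_t=\int_0^t\!\!\int\big[\psi(\lambda|y|)1_{\{|y|\le b\}}+\lambda|y|1_{\{|y|>b\}}\big]\,\nu(ds,dy).$$

Integrate by parts and use $1+\Delta\Xi\le e^{\Delta\Xi}$. This shows that

$$Z=1_{\{|X_0|\le1/x\}}We^{-\Xi}$$

is a nonnegative supermartingale. If $\lambda\le x$, then $Z_0\le e$, and so

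$$P(\sup\nolimits_tZ_t\ge z)\le e/z\qquad(z>0). \tag{2.6}$$

Next we bound $\Pi$. Let $0<\epsilon\le\min(1/\lambda,x)$. For $|y|\le\epsilon$ use $\psi(\lambda|y|)\le\lambda^3\epsilon|y|^2$. For $\epsilon<|y|\le b$ use $\psi(\lambda|y|)\le e^{\lambda b}$ and $\chi(|y|/x)\ge(\epsilon/x)^p$. For $|y|>b$ use $|y|\le Cx\chi(|y|/x)$. When $Q_t\le2$ and $\Lambda(t)\le\ell$, this gives

$$\Pi_t\le2\delta\lambda^3\epsilon+(x/\epsilon)^p\,\ell\,e^{\kappa\lambda x/2}+C\lambda x\ell. \tag{2.7}$$

*Case $h\ge\kappa x^2$.* With $\epsilon=x^{-3}$, inequality (2.7) gives $\Pi_t\le C$ for every $\lambda\le x$. Cover $[1,2]$ by at most $2x$ intervals $[q_i,q_i+1/x]$, where $q_i=1+i/x$. For the $i$-th interval take $\lambda=x/\sqrt{q_i}$.

Suppose that (2.4) holds at some $t<\tau$ with $Q_t\vee1$ in this interval. Then $z:=\lambda\sqrt{Q_t\vee1}$ lies in $[x,x+\frac12]$. On $\{|X_0|\le1/x\}$, Lemma A.1(a) gives

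$$Z_t\ge c\,\Phi(xz)e^{-z^2/2}\ge c\,x^{1-\delta}e^{x^2/2-(z-x)^2/2}\ge c\,x^{1-\delta}e^{x^2/2}.$$

Apply (2.6) and sum over the intervals. The total probability is at most $Cx^\delta e^{-x^2/2}$.

*Case $h<\kappa x^2$.* Take $\lambda=4h/x\le x$ and $\epsilon=1/\lambda$. Now (2.7) gives

$$\Pi_t\le2\delta\lambda^2+(4h)^pe^{-(1-2\kappa)h}+Che^{-h}\le2\delta\lambda^2+C .$$

By the choice of $\kappa$, it follows that $\Xi_t\le(1+2\delta)\lambda^2+C\le h+C$. If (2.4) holds at some $t<\tau$, then also $V(X_t)\ge ce^{\lambda x/2}=ce^{2h}$. Hence $Z_t\ge c/\ell$ on $\{|X_0|\le1/x\}$, and by (2.6) the probability is at most $C\ell$.

Together with (2.5), the two cases prove the lemma. □

We return to the theorem. Integration by parts gives $X=X_0+D+N$, with

$$dD=\theta_-\,d\mathcal E^{-1/2}-\mathcal E^{-1/2}\gamma R(\theta_-)\,da .$$

Let $w_t$ be the left side of (1.2) minus the right side, at $x=\theta_{t-}$. We have

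$$d(\mathcal E^{-1/2})^c=\tfrac12\mathcal E^{-1/2}k\,da^c,\qquad\tilde X=\mathcal E^{-1/2}\big(\theta_--\gamma R(\theta_-)\Delta a\big),\qquad\mathcal E=(1-k\Delta a)\mathcal E_- .$$

Consequently

$$2(X_-,dD^c)=\mathcal E^{-1}w\,da^c,\qquad|\tilde X|^2-|X_-|^2=\mathcal E^{-1}w\,\Delta a. \tag{2.8}$$

For an integer $n$ and $t\ge n$, put

$$A^n_t=\int_{(n,t]}1_{\{w_s>0\}}\,da_s,\qquad X^n_t=X_n+\int_{(n,t]}1_{\{A^n_s=0\}}\,dD_s+N_t-N_n .$$

On the predictable interval $\{A^n=0\}$ we have $X^n_-=X_-$, and $w\le0$ holds $da$-almost everywhere. Outside this interval $X^n$ has no drift. By (2.8), $X^n$ is inward on $[n,\infty)$. It coincides with $X$ on the event $\{A^n_\infty=0\}$, and these events cover the event where **R** holds.

Apply (2.3) with $V(x)=|x|^2$. The nonnegative process $|X^n|^2$ equals its initial value, plus the increment of $\operatorname{tr}\langle N\rangle$, minus a predictable increasing process, plus a local martingale. Such a process converges almost surely on $\{\operatorname{tr}\langle N\rangle_\infty<\infty\}$; see [15, Theorem 1.1.1 and Corollary 1.1.1]. This proves (i).

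For (ii) we may replace $\varphi(u)$ by $\varphi(u)\wedge\log(eu)$, and $\ell_j$ by $\ell_j+(1+j)^{-2}$. This preserves (2.2), and by (2.1) it preserves **J**. Then $2^{j/2}/\varphi_j\to\infty$. Since $I_\delta(\varphi)<\infty$ and $\varphi$ is monotone, we also have $\sum_j\varphi_j^\delta e^{-\varphi_j^2/2}<\infty$.

Fix integers $n$ and $K$, and put

$$\Omega_{n,K}=\{A^n_\infty=0,\ \Lambda_j\le K\ell_j\text{ for all }j\},\qquad\ell_j^*=K\sum_{i\le j}2^{(i-j)/2}\ell_i .$$

The sequence $\ell_j^*$ is summable. We have $\chi(cv)\le c\chi(v)$ for $c\le1$, and $g_i/g_j\le2^{(i-j)/2}$ for $i\le j$. Therefore, on $\Omega_{n,K}$,

$$\int_0^t\!\!\int\chi(|y|/g_j)\,\nu(ds,dy)\le\ell_j^*\qquad\text{whenever }Q_t<2^{j+1}.$$

Apply Lemma 2.1 to $X^n$ with $q=2^j$, $x=\varphi_j$ and $\ell=\ell_j^*$. By the Borel–Cantelli lemma, only finitely many of the resulting events occur. The requirement $|X_n|\le2^{j/2}/\varphi_j$ is met for large $j$. So, almost surely on $\Omega_{n,K}$, for all large $j$,

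$$|X_t|<\varphi_j\sqrt{Q_t}\le g(Q_t)\qquad\text{whenever }t\ge n\text{ and }Q_t\in\mathcal I_j .$$

Taking the union over $n$ and $K$ proves (ii). The last assertion follows because $X$ is bounded on compact time intervals. □

### 2.2 Applications

**1.** We treat the standard procedure and the procedure with slowly varying gains together:

$$\theta_n=\theta_{n-1}-\gamma_n\big(R(\theta_{n-1})+\xi_n\big),\qquad\gamma_n=\alpha n^{-r},\quad\alpha>0,\quad0<r\le1. \tag{2.9}$$

This is (1.1) with $a_t=\lfloor t\rfloor$ and $m_t=\sum_{n\le t}\xi_n$. Assume that, for some $\beta>0$ and $K$,

$$(x,R(x))\ge\beta|x|^2,\qquad|R(x)|\le K|x|. \tag{2.10}$$

Put $\mu=2\beta$ if $r<1$. If $r=1$, put $\mu=2\beta-1/\alpha$ and assume that $\mu>0$. Given $\sigma>0$, define

$$s_n=\sum_{i\le n}\gamma_i,\qquad v_n=\frac{\sigma^2\gamma_n}{\mu},\qquad\Theta=\limsup_{n\to\infty}\frac{|\theta_n|^2/v_n-2\log s_n}{\log\log s_n}.$$

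**Theorem 2.2** *Assume (2.10) and $\mu>0$. Let $\xi_n$ be martingale differences whose conditional covariances have norm at most $\sigma^2$ and trace at most $\delta\sigma^2$, where $\delta\ge1$. Suppose that $P(|\xi_n|>z\mid\mathcal F_{n-1})\le P(\xi>z)$ for all $n$ and $z$, where $\xi\ge0$ satisfies*

$$E\xi^2<\infty\quad\text{if }r=1,\qquad E\,\xi^{2/r}\big(\log(e+\xi)\big)^{-1/r}<\infty\quad\text{if }r<1. \tag{2.11}$$

*Then $\Theta\le\delta+2$ almost surely.*

**Proof** We may assume that $K>\beta$. The control $k_n=2\beta\gamma_n-K^2\gamma_n^2$ satisfies (1.2) and $k_n<1$. Condition **Q** holds with $\Delta Q_n=\sigma^2\gamma_n^2/\mathcal E_n$.

For small $\kappa>0$ we have $(1-k_n)v_{n-1}/v_n=1-\mu\gamma_n+O(\gamma_nn^{-\kappa})$. Hence $z_n=\mathcal E_nQ_n/v_n$ satisfies

$$z_n-1=\big(1-\mu\gamma_n+O(\gamma_nn^{-\kappa})\big)(z_{n-1}-1)+O(\gamma_nn^{-\kappa}).$$

After decreasing $\kappa$ if necessary, induction gives $z_n=1+O(n^{-\kappa})$. Since $-\log\mathcal E_n\sim2\beta s_n$, it follows that $\log Q_n\sim\mu s_n$.

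For large $u$ take

$$\varphi^2(u)=2\log\log u+(\delta+2+\epsilon)\log\log\log u .$$

Then $I_\delta(\varphi)<\infty$, and

$$\mathcal E_nQ_n\varphi^2(Q_n)=v_n\big(2\log s_n+(\delta+2+\epsilon)\log\log s_n+O(1)\big).$$

It remains to check **J**. Take $p>2/r$ and $c_n^2=n^r\log(e+s_n)$. If $Q_n\in\mathcal I_j$, then $|\Delta N_n|/g_j\le C|\xi_n|/c_n$. So we may take

$$\ell_j=\sum_{n:\,Q_n\in\mathcal I_j}E\chi(C\xi/c_n).$$

The sequence $c_n$ varies regularly with index $r/2\in(1/p,1)$. Splitting the sum at $c_n=z$, we obtain

$$\sum_n\chi(z/c_n)\le C\big(1+\#\{n:c_n\le z\}\big).$$

The last count is $O(z^2)$ if $r=1$, and of exact order $z^{2/r}(\log z)^{-1/r}$ if $r<1$. By (2.11), $\sum_j\ell_j<\infty$. Apply Theorem 2.1 and let $\epsilon\to0$. □

**Remark 2.3** For i.i.d. errors and $r<1$, the moment condition on $|\xi_1|$ in (2.11) is necessary. Indeed, if $\Theta<\infty$ almost surely, then (2.9) and (2.10) give $|\xi_n|\le Cc_n$ eventually, with a nonrandom $C$. Hence $\sum_nP(|\xi_1|>Cc_n)<\infty$, which is that condition.

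## 3 On the sharpness of the test

The converses below concern the worst case in a class. For a particular $R$ the error may be smaller.

### 3.1 Continuous time

**1.** In this subsection $a_t=t$, $\gamma_t=(1+t)^{-1}$ and $k=2\gamma$. Thus $\mathcal E_t=(1+t)^{-2}$, $X_t=(1+t)\theta_t$ and $N=-m$. Inequality (1.2) becomes $(x,R(x))\ge|x|^2$.

Let $m$ be a Brownian motion with positive definite covariance $\Sigma$, normalized by $\|\Sigma\|=1$. Put $\delta=\operatorname{tr}\Sigma$ and $Q_t=t$. By Theorem 2.1, if $I_\delta(\varphi)<\infty$, then $|X_t|<g(t)$ eventually for every $R$ satisfying (1.2). A single regression function gives the converse.

**Theorem 3.1** *In this setting let $\theta_0\ne0$ be nonrandom. There is a continuous $R$ with $(x,R(x))=|x|^2$ such that, whenever $I_\delta(\varphi)=\infty$, almost surely $|X_t|\ge g(t)$ for arbitrarily large $t$.*

**Proof** We use the test for the Bessel process $\rho$ of dimension $\delta$ started at zero [22]. If $\varphi\ge1$ is nondecreasing and $I_\delta(\varphi)=\infty$, then almost surely $\rho_u\ge\sqrt u\,\varphi(u)$ for arbitrarily large $u$.

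Let $e_1$ be a unit vector with $\Sigma e_1=e_1$. Put $R(0)=0$ and

$$R(x)=x-|x|^{1/2}\Big(e_1-\frac{(e_1,x)}{|x|^2}\,x\Big),\qquad x\ne0 .$$

For $d=1$ this is $R(x)=x$. For $d\ge2$, Girsanov's theorem gives a solution of (1.1) which never visits the origin. Since $R$ is locally Lipschitz elsewhere, this solution is strong and unique. With $U=X/|X|$,

$$dX=(1+t)^{-1/2}|X|^{1/2}\big(e_1-(e_1,U)U\big)\,dt+dN. \tag{3.1}$$

Let $M_t=\int_0^t(U,dN)$ and $\tau_t=\langle M\rangle_t=\int_0^t(U,\Sigma U)\,ds\le t$. Then $d|X|^2=\delta\,dt+2|X|\,dM$.

In the time scale $\tau$, the process $M$ is a Brownian motion, and $|X|^2$ has drift at least $\delta$ and diffusion coefficient $2|X|$. The comparison theorem [8, Theorem VI.1.1] therefore gives

$$|X_t|\ge\rho_{\tau_t}, \tag{3.2}$$

where $\rho^2$ solves the squared Bessel equation driven by that Brownian motion.

We claim that almost surely

$$t-\tau_t=O(t^{5/6}\log t). \tag{3.3}$$

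For $d=1$ we have $\tau_t=t$. So let $d\ge2$, in which case $\delta>1$. Put $\eta=1-(e_1,U)^2$, and note that $t-\tau_t\le\int_0^t\eta\,ds$.

By Theorem 2.1, $|X_t|=O(\sqrt t\log t)$. The same bound holds for $M_t$ and $N_t$. The $e_1$-component of (3.1) then gives

$$\int_0^t\eta\,|X|^{1/2}ds\le(1+t)^{1/2}\big(|X_t|+|X_0|+|N_t|\big)=O(t\log t).$$

Itô's formula for $|X|$ gives

$$\frac{\delta-1}2\int_0^t\frac{ds}{|X|}\le|X_t|-M_t=O(\sqrt t\log t).$$

By Hölder's inequality,

$$\int_0^t\eta\,ds\le\int_0^t\eta^{2/3}ds\le\Big(\int_0^t\eta|X|^{1/2}ds\Big)^{2/3}\Big(\int_0^t\frac{ds}{|X|}\Big)^{1/3}.$$

This proves (3.3).

Now let $I_\delta(\varphi)=\infty$. Replacing $\varphi(u)$ by $\varphi(u)\wedge\log(eu)$ keeps the integral infinite. It also leaves the assertion unchanged, because $|X_t|<\sqrt t\log(et)$ eventually. So we may assume that $\varphi(u)\le\log(eu)$.

The function $\varphi^*(u)=\varphi(2u)+1/\varphi(2u)$ is nondecreasing, and $I_\delta(\varphi^*)=\infty$ because $\varphi^*(u)^2\le\varphi(2u)^2+3$. By (3.2) and (3.3), for arbitrarily large $t$,

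$$|X_t|\ge\sqrt{\tau_t}\,\varphi^*(\tau_t)\ge\sqrt t\,\big(1-O(t^{-1/6}\log t)\big)\Big(\varphi(t)+\frac1{\varphi(t)}\Big)\ge g(t).\qquad\square$$

**Remark 3.1** For $R(x)=x$ the process $X$ is a Brownian motion, and the exponent in its test is the multiplicity of the largest eigenvalue of $\Sigma$ [14]. For $\Sigma=\operatorname{diag}(1,\frac12)$ the linear procedure therefore has exponent $1$, while the procedure of Theorem 3.1 has exponent $3/2$. The tangential drift costs nothing in (1.2), but it turns fluctuations from all directions towards the noisiest one.

**2.** We can now show that (2.2) is the exact condition. By (2.1), nothing is lost by assuming that $\ell_j\le\varphi_j^{-2}$.

**Theorem 3.2** *Fix $\delta\ge1$, $p\ge2$, $\varphi$, and numbers $0\le\ell_j\le\varphi_j^{-2}$. Conclusion (ii) of Theorem 2.1 holds for all procedures, in all dimensions, that satisfy* **R**, **Q** *and* **J** *almost surely, if and only if (2.2) holds.*

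**Proof** Sufficiency is Theorem 2.1. Every $\delta\ge1$ is the trace of a positive definite matrix of norm one, in a suitable dimension. So Theorem 3.1 gives a counterexample when $I_\delta(\varphi)=\infty$.

Suppose that $\sum_j\ell_j=\infty$. Take $d=1$, $R(x)=x$ and $\theta_0=0$, so that $X=-m$. Let $m$ move only by independent jumps at the times $2^j$, $j\ge1$. The $j$-th jump takes each of the values $\pm2g_j$ with probability $\ell_j/16$, and is zero otherwise.

Its variance is at most $2^{j-1}$. Hence **Q** holds with $Q=0$ on $\mathcal I_0$ and $Q=2^j$ on $\mathcal I_j$. Moreover $\Lambda_j=\ell_j/4$. Almost surely, infinitely many of the jumps are nonzero. At each of them $|X|\ge g_j$ either just before or just after the jump, so (ii) fails. □

### 3.2 Discrete time

The function in Theorem 3.1 is not Lipschitz at the root. We next show that the effective rank governs Lipschitz functions and non-Gaussian errors as well. Here we prove that the constant of Theorem 2.2 is approached, not that it is attained.

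**Theorem 3.3** *Consider (2.9) with nonrandom $\theta_0$, $\beta>0$ and $\mu>0$. Let the $\xi_n$ be i.i.d. and centred, with covariance $\Sigma\ne0$ and $E|\xi_1|^p<\infty$ for some $p>2/r$. Put $\sigma^2=\|\Sigma\|$ and $\delta=\operatorname{tr}\Sigma/\|\Sigma\|$. For every $\delta'\in(0,\delta)$ there is a globally Lipschitz $R$ with $(x,R(x))=\beta|x|^2$ for which $\Theta\ge\delta'+2$ almost surely.*

**Proof** Choose coordinates so that $S=\Sigma/\sigma^2$ satisfies $Se_1=e_1$. Put

$$T(x)=x_1e_1-x_1^2\,x/|x|^2,\qquad T(0)=0 .$$

This field is orthogonal to $x$. It is Lipschitz, being homogeneous of degree one and smooth off the origin. Take $L$ and $H$ from Lemma B.1, and let $R(x)=\beta x-\mu LT(x)$.

Put $Y_n=\theta_n/\sqrt{v_n}$, $h_n=\mu\gamma_n$ and $F(x)=-x/2+LT(x)$. For small $\kappa>0$,

$$Y_n-Y_{n-1}=h_nF(Y_{n-1})+O(h_nn^{-\kappa}|Y_{n-1}|)-\sqrt{h_n}\,\xi_n/\sigma, \tag{3.4}$$

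where the $O$-term depends only on $n$ and $Y_{n-1}$. Choose $\kappa$ so small that $p(r/2-\kappa)>1$, and put $z_n=n^{-\kappa}/\sqrt{h_n}$. Then $\sum_nz_n^{-p}<\infty$ and $z_n^{-p}=O(h_n)$. The moment assumption gives $\sum_nP(|\xi_n|>z_n)<\infty$ and

$$\sqrt{h_n}\,E|\xi_n|1_{\{|\xi_n|>z_n\}}+h_n\,E|\xi_n|^21_{\{|\xi_n|>z_n\}}=O(h_nn^{-\kappa}). \tag{3.5}$$

Fix a large $n_0$. Let $\bar Y$ start from $Y_{n_0}$ and follow (3.4) for $n>n_0$, with $\xi_n$ replaced by $\xi_n1_{\{|\xi_n|\le z_n\}}$. Given $\bar Y_{n-1}=x$ with $|x|\le\log n$, the next increment $\Delta$ satisfies $|\Delta|\le Cn^{-\kappa}$. By (3.5),

$$E\Delta=h_nF(x)+O(h_nn^{-\kappa}\log n),\qquad E\Delta\Delta^{\top}=h_nS+O(h_nn^{-\kappa}\log^2n).$$

In particular $E|\Delta|^3=O(h_nn^{-\kappa})$. Taylor's formula and Lemma B.1(a), (c) now give, for large $n$, the bounds $H(x+\Delta)\le CH(x)$ and

$$EH(x+\Delta)=H(x)+h_n\mathcal LH(x)+O(h_nn^{-\kappa}\log^4n)H(x)\ge(1+ch_n/2)H(x). \tag{3.6}$$

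Put $A_n=s_n\log s_n$ and $Z_n=H(\bar Y_n)/A_n$. Let $\tau$ be the first $n\ge n_0$ at which $Z_n>1$ or $|\bar Y_n|>\log n$. On $\{\tau>n_0\}$ the stopped process $Z_{n\wedge\tau}$ is bounded by a constant.

We have $A_n/A_{n-1}=1+o(h_n)$ and $H\ge1$. So (3.6) yields, on $\{\tau\ge n\}$ with $n>n_0$,

$$E(Z_n\mid\mathcal F_{n-1})\ge Z_{n-1}+\frac{c\,h_n}{4A_{n-1}}.$$

Since $\sum_nh_n/A_{n-1}=\infty$, it follows that $\tau<\infty$ almost surely.

The probability that $\bar Y$ differs from $Y$ tends to zero as $n_0\to\infty$. Hence almost surely, for infinitely many $n$, either $H(Y_n)>A_n$ or $|Y_n|>\log n$. By Lemma B.1(b), for large $n$ each alternative implies

$$|Y_n|^2\ge2\log s_n+(\delta'+2)\log\log s_n-C.\qquad\square$$

Under the assumptions of Theorem 3.3, the least constant which bounds $\Theta$ almost surely for all $R$ satisfying (2.10), with $\beta$ fixed and $K$ arbitrary, is thus $2+\operatorname{tr}\Sigma/\|\Sigma\|$. The case $r=1$ is the statement made in the introduction.

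## A On the computation with the Bessel function

For $\delta\ge1$, with $(\cdot)_n$ denoting the rising factorial, put

$$f(z)=\sum_{n\ge0}\frac{z^n}{4^n\,n!\,(\delta/2)_n},\qquad\Phi(z)=f(z^2).$$

As before, $\psi(v)=e^v-1-v-v^2/2$.

**Lemma A.1** *Let $\lambda>0$ and $V(x)=\Phi(\lambda|x|)$ on $\mathbb R^d$. Then $V$ is smooth, and the following hold.*

*(a) $\Phi$ increases on $[0,\infty)$, and $c(1+z)^{-(\delta-1)/2}e^z\le\Phi(z)\le e^z$ there, with $c=c(\delta)>0$.*

*(b) $\nabla^2V\ge0$, and $\operatorname{tr}(S\nabla^2V)\le\lambda^2V$ whenever $0\le S\le I$ and $\operatorname{tr}S\le\delta$.*

*(c) $|\nabla V|\le\lambda V$, and*

$$V(x+y)-V(x)-(\nabla V(x),y)\le\tfrac12(y,\nabla^2V(x)y)+V(x)\psi(\lambda|y|).$$

**Proof** By scaling we may take $\lambda=1$. Let $\zeta$ have density proportional to $(1-t^2)^{(\delta-3)/2}$ on $(-1,1)$ if $\delta>1$, and let $\zeta$ be a random sign if $\delta=1$. Then $E\zeta^{2n}=(1/2)_n/(\delta/2)_n$, and so $\Phi(z)=Ee^{z\zeta}$. This gives

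$$\Phi^{(i)}\le\Phi,\qquad\Phi(z+v)\le e^v\Phi(z)\quad(v\ge0).$$

For $z\ge1$ we have $\Phi(z)\ge e^{z-1}P(\zeta\ge1-1/z)\ge cz^{-(\delta-1)/2}e^z$. This proves (a).

All derivatives of $f$ are positive on $[0,\infty)$, and comparison of coefficients gives $4zf''+2\delta f'=f$. Since $\nabla^2V=2f'I+4f''xx^\top$, with the derivatives taken at $z=|x|^2$, part (b) follows.

Finally, $|\nabla V(x)|=\Phi'(|x|)\le V(x)$. The third derivative of $V$ along a unit vector $e$ is

$$12f''\cdot(x,e)+8f'''\cdot(x,e)^3\le\Phi'''(|x|)\le V(x).$$

With $v=|y|$, the Taylor remainder is therefore at most

$$V(x)\int_0^1\tfrac12(1-t)^2v^3e^{tv}\,dt=V(x)\psi(v).\qquad\square$$

## B On the Lyapunov function for the lower bound

Let $0\le S\le I$, with $Se_1=e_1$ and $\operatorname{tr}S=\delta$. With $T$ as in subsection 3.2, put

$$\mathcal L=\big(-x/2+LT(x),\nabla\big)+\tfrac12\operatorname{tr}(S\nabla^2).$$

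**Lemma B.1** *For $0<\delta'<\delta$ there are positive constants $L$, $c$, $C$ and a smooth function $H\ge1$ such that*

*(a) $\mathcal LH\ge cH$ on $\mathbb R^d$;*

*(b) $H(x)\le C|x|^{-\delta'}e^{|x|^2/2}$ for $x\ne0$;*

*(c) $\|\nabla^iH(x+y)\|\le C(1+|x|)^iH(x)$ for $0\le i\le3$ and $|y|\le1/(1+|x|)$.*

**Proof** Choose $\varrho\in(0,1)$ such that $\delta_1:=1+\varrho(\delta-1)>\delta'$. For $x=(x_1,x')\ne0$ put

$$\eta=|x'|^2/|x|^2,\qquad G=x_1^2\eta=(1-\eta)|x'|^2,\qquad u=x_1^2(1+\varrho\eta).$$

The function $u$ is homogeneous of degree two, and $x_1^2\le u\le\min(2x_1^2,|x|^2)$. We have $T=(x_1\eta,\,-(1-\eta)x')$. Differentiation gives

$$\partial_1u=2x_1(1+\varrho\eta^2),\qquad\nabla_{x'}u=2\varrho(1-\eta)^2x',$$

$$\partial_1^2u=2+2\varrho\eta^2-8\varrho\eta^2(1-\eta),\qquad\nabla_{x'}^2u=2\varrho(1-\eta)^2\big(I-4x'x'^\top/|x|^2\big).$$

The matrix $S$ is block diagonal. With $\Gamma=\frac12(\nabla u,S\nabla u)\ge0$, we therefore obtain

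$$(\nabla u,T)\ge2(1-\varrho)G,\qquad\tfrac12\operatorname{tr}(S\nabla^2u)\ge\delta_1-(8+2\delta)\eta,\qquad|\Gamma-2u|\le8G. \tag{B.1}$$

Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,\infty)$. Define $\Psi$ by

$$\Psi(0)=0,\qquad\Psi'(z)=\vartheta(z)\,z^{-\delta'/2}e^{z/2}.$$

Then $\Psi''\ge(\frac12-\frac{\delta'}{2z})\Psi'$ and $\Psi\le C\Psi'$. The function $\Psi(u)$ vanishes near the origin, so it is smooth on $\mathbb R^d$.

Where $u\ge\frac18$, we have $x_1^2\ge\frac1{16}$ and hence $\eta\le16G$. Using $(x,\nabla u)=2u$ and (B.1), we get

$$\mathcal L\Psi(u)=\Psi'(u)\mathcal Lu+\Psi''(u)\Gamma\ge\Psi'(u)\big[\delta_1-\delta'+(2(1-\varrho)L-C_1)G\big],$$

where $C_1=16(8+2\delta)+4+32\delta'$. Fix $L$ with $2(1-\varrho)L\ge C_1$. Then $\mathcal L\Psi(u)\ge(\delta_1-\delta')\Psi'(u)$ everywhere.

Put $H=1+x_1^2+K\Psi(u)$. Since $\mathcal Lx_1^2=1-x_1^2+2LG$, we have

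$$\mathcal LH\ge1-x_1^2+K(\delta_1-\delta')\Psi'(u).$$

If $x_1^2\le\frac14$, then $1-x_1^2\ge\frac12(1+x_1^2)$. If $x_1^2>\frac14$, then $\Psi'(u)\ge c_1u\ge c_1x_1^2$ for some $c_1>0$. So for large $K$,

$$\mathcal LH\ge\tfrac12(1+x_1^2)+\tfrac12K(\delta_1-\delta')\Psi'(u)\ge cH .$$

This is (a). Part (b) follows from $u\le|x|^2$ and $\Psi\le C\Psi'$.

For $i=1,2,3$ we have $|\Psi^{(i)}|\le C(1+\Psi)$ and $\|\nabla^iu\|\le C|x|^{2-i}$. Moreover, $|x|^2\ge\frac18$ on the support of $\Psi(u)$. Hence $\|\nabla^iH\|\le C(1+|x|)^iH$. The case $i=1$ gives $H(x+y)\le CH(x)$ for $|y|\le1/(1+|x|)$, and (c) follows. □
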